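# Quantifier-Free Defaults under Statistical Semantics: Decidable with Unary Predicates, Π⁰₃-Complete with One Binary Predicate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kraus, Lehmann and Magidor asked how their representation theorems extend to predicate calculus, and what a conditional assertion with free variables means. We study the reading that extends Adams' probabilistic semantics: the variables are drawn independently from a population, and the consequent is almost certain given the antecedent. For finite relational vocabularies without equality, we determine when this reading admits an effective representation theorem. If all predicates are unary, a short list of rules characterizes its consequence relations, and entailment from finite knowledge bases is decidable. With one binary predicate, free variables alone simulate quantifiers. Every first-order entailment problem over finite, uniformly weighted structures translates effectively into one that has no quantifiers, no equality and a single binary predicate. The new knowledge base consists of one hard constraint and one default. It follows that quantifier-free entailment is $\Pi^0_3$-complete, whether or not populations are assumed finite. No effective system of finitary rules captures it, even with an oracle for the halting problem.

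## 1 Introduction

### 1.1 Defaults with free variables

Most defaults are about many individuals at once. Birds normally fly, elephants normally like their keepers, and two friends of the same person normally know each other. The first statement has one free variable, the second has two and the third has three.

The theory of Kraus, Lehmann and Magidor [12] treats formulas as propositions. Its central system **P** has a finite list of rules and a representation theorem, and it agrees with the logic of high conditional probability of Adams [2]. Their paper closes with two major problems. One is to carry the theory over to predicate calculus and to explain the assertion $bird(x)\mid\!\sim fly(x)$.

Adams' semantics suggests an explanation: the birds that do not fly are a negligible fraction of the birds. With several variables one measures tuples, using the product measure, as Bacchus [3] and Halpern [9] do for statistical statements. We ask which rules govern this reading.

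### 1.2 First-order consequence relations

Lehmann and Magidor [13] added two quantifier rules to **P**, and Schlechta [15] read defaults as generalized quantifiers. Brafman [5] ranked tuples of individuals, axiomatized the resulting logic and gave it a probabilistic semantics. Friedman, Halpern and Koller [8] axiomatized statistical conditionals over plausibility measures. They also axiomatized the version of Adams' semantics in which probability is placed on worlds. By contrast, Abadi and Halpern [1] showed that first-order logics with quantifiers and real arithmetic on probabilities are not axiomatizable.

One could therefore hope that the qualitative logic of product measures is axiomatizable, at least for quantifier-free formulas. That language has no numbers and no nested conditionals, and its classical logic is propositional.

We show that, for finite relational vocabularies without equality, the hope is justified exactly when all predicates are unary (Theorems 1 and 4). The reason is our main result, Theorem 3. Quantifier-free assertions about one binary relation can force a population to contain a finite structure with any prescribed first-order property, and can sample that structure almost uniformly.

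This is unexpected, because quantifier-free assertions seem unable to force any particular individual to exist. Discarding a random half of a large population typically preserves them. We shall represent objects by the directions that pairs of points determine in a finite plane. A large set of points determines every direction, whichever points have been discarded.

### 1.3 Density inequalities

Conditional assertions compare the densities of finite patterns, so our subject touches extremal combinatorics. Hatami and Norine [10] proved that linear inequalities between homomorphism densities are undecidable. Two recent papers [18, 19] prove that bag containment of queries is undecidable, and [18] also treats inequalities between products of densities.

The undecidability of such product inequalities already implies, by taking powers of a structure, that our entailment is not recursively enumerable. We claim no priority for that consequence. A false density inequality, however, is refuted by one finite structure, so those problems lie in $\Pi^0_1$. What is new here is the simulation of quantifiers and the exact degree, $\Pi^0_3$. Even an oracle for all true density inequalities would not give an axiomatization.

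We borrow two combinatorial ideas. One is the two-sided dependent random choice of Kostochka and Sudakov [11], surveyed in [7]. The other is the pigeonhole argument on directions, familiar from sum-product theory [4].

### 1.4 Plan of this paper

Section 2 defines the models. Section 3 gives the representation theorem for unary predicates. Section 4 eliminates quantifiers, at the price of auxiliary predicates with many arguments. Section 5 reduces all predicates to a single binary one and determines the degree of entailment.

## 2 The language and its models

### 2.1 Our language

Vocabularies are finite and relational. Equality is absent unless we say otherwise. An *assertion* is a pair $\alpha\mid\!\sim\beta$ of formulas, which may have free variables. A *consequence relation* is a set of assertions. A *problem* consists of a finite set **K** of assertions and one more assertion $\mathcal A$, the *query*.

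**Definition 1.** A *population* is a structure with a probability measure on its domain, such that the set of tuples satisfying any formula is measurable for the product measure and has positive probability unless it is empty. A *census* is a finite structure with the uniform measure.

We write $\Pr(\alpha)$ for the probability that independently drawn values of the variables satisfy $\alpha$. The *error* of $\alpha\mid\!\sim\beta$ is $\Pr(\alpha\wedge\neg\beta)/\Pr(\alpha)$, or $0$ if $\alpha$ is empty.

### 2.2 Statistical models

**Definition 2.** A *statistical model* is a sequence of populations along which the error of every assertion converges. It defines the consequence relation consisting of the assertions whose error tends to $0$. We say that **K** *statistically entails* $\mathcal A$ iff every relation so defined that contains **K** contains $\mathcal A$.

The language is countable, so every sequence of populations has a subsequence that is a statistical model. For finite **K**, entailment therefore has Adams' form: for every $\varepsilon>0$ there is a $\delta>0$ such that, in every population where the errors of **K** are at most $\delta$, the error of $\mathcal A$ is at most $\varepsilon$.

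**Definition 3.** A *refutation* of a problem is a sequence of censuses in which the errors of **K** tend to $0$ and the error of $\mathcal A$ stays above a positive constant. Two problems are *equivalent* iff both have a refutation or neither does. This definition also applies to problems with equality.

A *sample* of size $n$ is obtained by drawing $n$ individuals independently and giving $\{1,\dots,n\}$ the induced relations. It is a census.

**Lemma 1.** *Let $\varphi$ be quantifier-free with at most $l$ variables. Its probability in a sample of size $n$ differs from its probability in the population by at most $2l^2/n$ in mean square. Moreover, a quantifier-free problem has no refutation iff **K** statistically entails $\mathcal A$.*

**Proof.** Expand the squared difference as an average over pairs of $l$-tuples of indices. A term whose $2l$ indices are distinct has expectation $0$. The other terms are at most $1$ and form a fraction at most $2l^2/n$ of the total.

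An empty quantifier-free formula remains empty in every sample, and a non-empty one has positive probability. The errors of finitely many quantifier-free assertions can therefore be approximated as closely as we wish in a census. ∎

### 2.3 Constraints, comparisons and simple problems

The error of $\varphi\mid\!\sim\mathbf{false}$ is $0$ if $\varphi$ is empty and $1$ otherwise. As in [12], such an assertion expresses a *hard constraint*. Every universal sentence may be imposed by a quantifier-free hard constraint. The other members of a knowledge base will be called *defaults*.

We write $\varphi\cdot\psi$ for the conjunction of copies of $\varphi$ and $\psi$ on disjoint variables, and use powers in the same way. Thus $\Pr(\varphi\cdot\psi)=\Pr(\varphi)\Pr(\psi)$.

We write $\varphi\ll\psi$ for the assertion $\varphi\vee\psi\mid\!\sim\neg\varphi$. If $\psi$ is non-empty, its error is at most $\Pr(\varphi)/\Pr(\psi)$. Conversely, if its error is at most $\delta\le1/2$, then $\Pr(\varphi)\le2\delta\Pr(\psi)$.

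**Definition 4.** A problem is *simple* iff it has no quantifiers or equality and is of the form
$$\mathbf K=\{\varphi\mid\!\sim\mathbf{false},\ \ \alpha\mid\!\sim\beta\},\qquad \mathcal A=(\alpha\mid\!\sim\gamma).$$

**Lemma 2.** *From a quantifier-free problem one can compute a simple problem that has a refutation iff the original has one in which no default has an empty antecedent. The formulas $\alpha,\beta,\gamma$ use only predicates occurring in the original defaults and query.*

**Proof.** Merge the hard constraints by disjunction. Write the query $\alpha_0\mid\!\sim\beta_0$ and the defaults $\alpha_i\mid\!\sim\beta_i$, $1\le i\le m$, on disjoint variables. Put
$$\alpha=\bigwedge_{i\ge0}\alpha_i,\qquad \beta=\bigwedge_{i\ge1}\beta_i,\qquad \gamma=\beta_0.$$
If $\alpha$ is empty, the new query has error $0$. Otherwise $\alpha\mid\!\sim\beta_i$ has the same error as $\alpha_i\mid\!\sim\beta_i$. The error of $\alpha\mid\!\sim\beta$ then lies between the maximum and the sum of the errors of the defaults. ∎

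## 3 Monadic reasoning

### 3.1 The system ST

A relation is *rational* iff it satisfies **Reflexivity**, **Left Logical Equivalence**, **Right Weakening**, **And**, **Or**, **Cautious Monotonicity** and **Rational Monotonicity** [12, 14]. The underlying logic here is first-order logic.

**Definition 5.** The system **ST** consists of those rules and the following.

- **Consistency.** The assertion $\mathbf{true}\mid\!\sim\mathbf{false}$ does not hold.
- **Renaming.** If $\alpha\mid\!\sim\beta$ and $\sigma$ permutes the variables, then $\sigma\alpha\mid\!\sim\sigma\beta$.
- **Existence.** If $\alpha\mid\!\sim\mathbf{false}$, then $\exists x\,\alpha\mid\!\sim\mathbf{false}$.
- **Independence.** Suppose $\gamma$ shares no free variable with $\alpha$ or $\beta$, and $\gamma\mid\!\sim\mathbf{false}$ does not hold. Then $\alpha\mid\!\sim\beta$ iff $\alpha\wedge\gamma\mid\!\sim\beta$.

**Existence** says that hard constraints have no exceptions. **Independence** says that learning that $y$ is a penguin does not change what we expect of an unrelated bird $x$. The ideas of this section are close to Brafman's [5] and to Spohn's additive ranks [16].

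**Lemma 3 (Soundness).** *In any vocabulary, the relation defined by a statistical model satisfies **ST**.*

**Proof.** The first three rules of **P** are immediate. For **And** and **Or**, the error of the conclusion is at most the sum of the errors of the premises. Both monotonicity rules follow from
$$\Pr(\neg\gamma\mid\alpha\wedge\beta)\le\Pr(\neg\gamma\mid\alpha)/\Pr(\beta\mid\alpha).$$
Since the error of $\alpha\mid\!\sim\mathbf{false}$ converges, each $\alpha$ is eventually empty or eventually non-empty. This gives **Consistency** and **Existence**. The other two rules hold because the measure is a product measure. ∎

### 3.2 Characterization of monadic statistical relations

Suppose all predicates are unary and $\mid\!\sim$ satisfies **ST**. Every rational relation is defined by a ranked model [14]. Hence there is a map $r$ from formulas to a linear order with top element $\infty$ such that $r$ respects logical equivalence, $r(\mathbf{false})=\infty$, $r(\alpha\vee\beta)=\min(r(\alpha),r(\beta))$, and
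$$\alpha\mid\!\sim\beta\quad\text{iff}\quad r(\alpha)=\infty\ \text{ or }\ r(\alpha)<r(\alpha\wedge\neg\beta).$$
Call $\alpha$ *null* iff $r(\alpha)=\infty$, that is, iff $\alpha\mid\!\sim\mathbf{false}$. Then $r(\alpha)<r(\beta)$ iff $\alpha\vee\beta$ is not null and $\alpha\vee\beta\mid\!\sim\neg\beta$. The comparison of two ranks is therefore unchanged by renaming. It is also unchanged by conjoining both formulas with a non-null formula on other variables.

A *type* is a conjunction that decides every predicate for one variable. Let $\tau_1,\dots,\tau_k$ be the non-null types. By **Consistency**, $k\ge1$. A *description* is a formula $\tau_{i_1}(x_1)\wedge\dots\wedge\tau_{i_l}(x_l)$ on distinct variables. Its *profile* $u\in\mathbb N^k$ counts the occurrences of each type.

**Lemma 4.** *The rank of a description is not $\infty$ and depends only on its profile. For each $n$ there is a $w\in\mathbb N^k$ such that, for profiles $u,v$ of descriptions of the same length $l\le n$, we have $r(u)<r(v)$ iff $w\cdot u>w\cdot v$.*

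**Proof.** Descriptions are not null, by **Independence**. Two descriptions with the same profile differ, up to equivalence, by a permutation $\sigma$ of finite order. If their ranks differed, repeated renaming by $\sigma$ would give a cycle of strict inequalities.

The comparison of $r(u)$ with $r(v)$ is unchanged by adding the same profile to both, so it depends only on $u-v$. Call $u-v$ positive, neutral or negative according as $r(u)$ is less than, equal to or greater than $r(v)$. A sum of positive and neutral vectors is positive if some term is, so it is not zero. By Motzkin's transposition theorem, for any finite set of vectors some rational linear form has the prescribed signs on that set.

Apply this to the relevant differences and clear denominators. Their coordinates sum to $0$, so we may add a constant to all coefficients to make them non-negative. ∎

**Theorem 1 (Representation theorem for monadic relations).** *Suppose all predicates are unary. A consequence relation on first-order formulas satisfies **ST** iff it is defined by some statistical model.*

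**Proof.** One direction is Lemma 3. For the other, observe that the negation of a non-null sentence $\chi$ is null: apply **Independence** to $\neg\chi\wedge\chi\mid\!\sim\mathbf{false}$. So each $\neg\exists x\,\tau_i$ is null. By **Existence**, $\exists x\,\tau$ is null for every other type $\tau$. The sentence saying that exactly $\tau_1,\dots,\tau_k$ are realized therefore has a null negation.

Given this sentence, each formula $\alpha(x_1,\dots,x_l)$ is equivalent to the disjunction of a set $T(\alpha)$ of descriptions. Hence $r(\alpha)$ is the least rank in $T(\alpha)$.

For each $n$, take $w$ from Lemma 4 and form the census with $n^{w_i}$ individuals of type $\tau_i$. A description of profile $u$ is satisfied there by $n^{w\cdot u}$ tuples.

Consider an assertion $\alpha\mid\!\sim\beta$ on $l\le n$ variables. If $\alpha$ is null, the error is $0$. If $r(\alpha)<r(\alpha\wedge\neg\beta)$, it is at most $k^l/n$. Otherwise a most frequent member of $T(\alpha)$ lies in $T(\alpha\wedge\neg\beta)$, and the error is at least $k^{-l}$. A subsequence of these censuses is the required model. ∎

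**Corollary 1.** *If all predicates are unary, statistical entailment from finite knowledge bases is decidable.*

**Proof.** For a non-empty set of types and a vector $w$, say that $\alpha\mid\!\sim\beta$ *passes* iff $T(\alpha)$ is empty or no member of $T(\alpha\wedge\neg\beta)$ maximizes $w\cdot u$ over $T(\alpha)$. If entailment fails, the proof above gives a choice for which **K** passes and $\mathcal A$ does not. Conversely, for such a choice, the censuses with $j^{w_i}$ individuals of type $\tau_i$, $j=1,2,\dots$, form a refutation. The existence of such a choice is a finite disjunction of linear programming problems. ∎

## 4 Reasoning without quantifiers

### 4.1 The knowledge base K₀

From now on we work with censuses, as Lemma 1 allows. Our first task is to force, without quantifiers, a set of pairs that is closed under a successor operation.

Let $\mathcal E=\{A,C,X,S_1,S_2\}$ be a set of binary predicates, and let $J$ abbreviate the intersection of $A$, $C$ and $X$. Put
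$$d_A=d_C=2,\qquad d_X=d_{S_1}=d_{S_2}=1,\qquad d_J=5,\qquad h=10^9,\qquad\eta=10^{-6}.$$

**Definition 6.** The hard constraints of $\mathbf K_0$ say that the members of $\mathcal E$ are equivalence relations and that
$$A(x,y)\wedge C(x,y)\wedge S_j(x,y)\to X(x,y)\qquad(j=1,2).\tag{1}$$
Its defaults are
$$\mathbf{true}\mid\!\sim\neg X(x,y),\tag{2}$$
$$\bigwedge_{i=1}^{h}E(x,y_i)\ \ll\ X(x,y)^{hd_E-1}\qquad(E\in\mathcal E\cup\{J\}),\tag{3}$$
$$X(x,y)^{7h+1}\ \ll\ \Big(\bigwedge_{E\in\mathcal E}E(x,y_E)\Big)^{h}.\tag{4}$$

Informally, the defaults say that there is a large number $z$ such that each $E$ has about $z^{d_E}$ classes.

**Definition 7.** An *arrow* is a pair $p=(p_1,p_2)$ of individuals with $\neg A(p_1,p_2)$. For pairs $p,r$, the formula $\mathrm{Link}_{E,F,S}(p,r)$ says that $\neg E(p_1,p_2)$, that $\neg F(r_1,r_2)$, and that there are four individuals $e_{ij}$ with
$$E(e_{ij},p_i),\quad F(e_{ij},r_j),\quad X(e_{1j},e_{2j}),\quad S(e_{i1},e_{i2})\qquad(i,j=1,2).$$
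We put
$$\mathrm{Next}(p,p')=\exists r\,\big(\mathrm{Link}_{A,C,S_1}(p,r)\wedge\mathrm{Link}_{C,A,S_2}(r,p')\big).$$

The formula Next is existential, so it may appear among the hypotheses of a quantifier-free hard constraint.

The intended censuses are as follows. For a prime $q$, view $V=\mathbb F_{q^2}$ as a plane over $\mathbb F_q$. Let $\omega$ be a non-zero alternating bilinear form on it, and let $g$ generate its multiplicative group. The census $M_q$ has as individuals the triples $(a,c,x)\in V\times V\times\mathbb F_q$. The relations $A,C,X,S_1,S_2$ express, respectively, equality of
$$a,\qquad c,\qquad x,\qquad\omega(a,c)+x,\qquad\omega(a,gc)+x.$$
The *direction* of an arrow with first coordinates $a_1,a_2$ is $\log_g(a_1-a_2)$ modulo $q+1$. Two arrows have the same direction iff their differences are proportional over $\mathbb F_q$.

**Lemma 5.** *In $M_q$ the errors of $\mathbf K_0$ are at most $1/q$. If $\mathrm{Next}(p,p')$ holds there, the direction of $p'$ is that of $p$ plus one.*

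**Proof.** The hard constraints clearly hold. Every class of $E$ has probability $q^{-d_E}$, which gives the bound on the defaults.

The first link gives $\omega(a_i,c_1)+x_1=\omega(a_i,c_2)+x_2$ for $i=1,2$. Subtracting, we get $\omega(a_1-a_2,c_1-c_2)=0$. In the same way, the second link gives $\omega(a'_1-a'_2,g(c_1-c_2))=0$. All three differences are non-zero, so $a'_1-a'_2$ is proportional to $g(a_1-a_2)$. ∎

### 4.2 Arbitrary models of K₀

We now show that every census with small errors contains a set of arrows closed under Next. The first step replaces probabilities by numbers of classes.

**Lemma 6.** *For every $z_0$ there is a $\delta>0$ with the following property. In a census where the errors of $\mathbf K_0$ are at most $\delta$, there are an integer $z\ge z_0$ and a set $R$ of pairwise $J$-inequivalent individuals such that:*

1. *$|R|\ge z^{5-\eta}$;*
2. *$R$ meets at most $z^{d_E}$ classes of each $E\in\mathcal E$;*
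3. *$\Pr(A(x,y))\le z^{-1.9}$.*

**Proof.** Let $\rho=6/h$ and $\theta=\Pr(X(x,y))$. By (2), $0<\theta\le\delta$, so we may assume $\theta$ as small as needed. Let $m_E(e)$ be the probability of the $E$-class of $e$.

The left side of (3) has probability at least $m_E(e)^{h+1}$. Hence $m_E(e)^{h+1}\le\theta^{hd_E-1}$, and so
$$m_E(e)\le\theta^{d_E-\rho}\qquad\text{for all }e\text{ and all }E\in\mathcal E\cup\{J\}.\tag{5}$$

Put $m(e)=\prod_{E\in\mathcal E}m_E(e)$. By (5), $m(e)\le\theta^{7-5\rho}$. By (4), the mean of $m$ is at least $\theta^{7+\rho}$. Let $D=\{e:m(e)\ge\theta^{7+2\rho}\}$. Then
$$\Pr(D)\,\theta^{7-5\rho}\ge\theta^{7+\rho}-\theta^{7+2\rho}\ge\theta^{7+2\rho},$$
so $\Pr(D)\ge\theta^{7\rho}$. By (5), $D$ meets at least $\theta^{-5+8\rho}$ classes of $J$. Let $R$ contain one member of $D$ from each of them.

For $e\in D$ and $E\in\mathcal E$, applying (5) to the other four factors of $m(e)$ gives $m_E(e)\ge\theta^{d_E+6\rho}$. So part 2 holds with $z=\lceil\theta^{-1-6\rho}\rceil$. For small $\theta$, part 1 holds because $\eta>38\rho$, and part 3 follows from (5). ∎

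The next lemma passes from a statement about density to a statement about *all* pairs. It adapts the argument of [11] to triples.

**Lemma 7.** *Let $z$ be large enough, let $\mathsf A,\mathsf C,\mathsf X$ have sizes $z^2,z^2,z$, and let $R\subseteq\mathsf A\times\mathsf C\times\mathsf X$ have at least $z^{5-\eta}$ elements. There are non-empty $\mathsf A'\subseteq\mathsf A$ and $\mathsf C'\subseteq\mathsf C$ such that:*

1. *for all $a_1,a_2\in\mathsf A'$, at least $z^{2.9}$ pairs $(c,x)\in\mathsf C'\times\mathsf X$ have $(a_1,c,x),(a_2,c,x)\in R$;*
2. *for all $c_1,c_2\in\mathsf C'$, at least $z^{2.9}$ pairs $(a,x)\in\mathsf A'\times\mathsf X$ have $(a,c_1,x),(a,c_2,x)\in R$.*

**Proof.** Say that $(c,y)\in\mathsf C\times\mathsf X$ *fits* $a$ iff $(a,c,y)\in R$. Say that it *fits* $(a,x)$ iff both $(a,c,y)$ and $(a,c,x)$ are in $R$.

Draw $4000$ pairs $(c,y)$ independently and uniformly. Let $\mathsf A'$ be the set of elements $a$ that all of them fit, and $W$ the set of pairs $(a,x)$ that all of them fit. Thus $W\subseteq\mathsf A'\times\mathsf X$.

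By Cauchy–Schwarz, a random $(c,y)$ fits a random $(a,x)$ with probability at least $z^{-2\eta}$. By convexity, the expectation of $|W|/z^3$ is at least $z^{-8000\eta}\ge z^{-0.01}$. So $|W|\ge z^{2.95}$ with probability at least $z^{-0.01}-z^{-0.05}>1/z$.

Call a tuple $(a_1,a_2,w_1,\dots,w_{100})\in\mathsf A^2\times(\mathsf A\times\mathsf X)^{100}$ *poor* iff fewer than $z^{2.9}$ pairs $(c,y)$ fit all its entries. There are $z^{304}$ tuples, and a poor one lies in $\mathsf A'^2\times W^{100}$ with probability at most $z^{-400}$. We may therefore fix a draw for which $|W|\ge z^{2.95}$ and $\mathsf A'^2\times W^{100}$ contains no poor tuple.

Now draw $w_1,\dots,w_{100}$ independently and uniformly from $W$. Let $\mathsf C'$ be the set of all $c$ such that $(a,c,x)\in R$ for each $w_i=(a,x)$. Any pair $(c,y)$ that fits all the $w_i$ has $c\in\mathsf C'$. So part 1 holds for every such draw, and both sets are non-empty.

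If $c_1,c_2\in\mathsf C$ fail the conclusion of part 2, they both lie in $\mathsf C'$ with probability at most $(z^{2.9}/|W|)^{100}\le z^{-5}$. There are only $z^4$ pairs, so some draw satisfies part 2. ∎

**Lemma 8 (Closure).** *There is a constant $0<\delta_0<1$ with the following property. In a census where the errors of $\mathbf K_0$ are at most $\delta_0$, put $\pi=\Pr(A(x,y))$. There is a non-empty set $\Pi$ of arrows such that, for every $p\in\Pi$, at least $\pi^{2/3}|\Pi|$ arrows $p'\in\Pi$ satisfy $\mathrm{Next}(p,p')$.*

**Proof.** Take $R$ and a large $z$ from Lemma 6. Identify each member of $R$ with the triple of its $A$-, $C$- and $X$-classes. Add unused elements to reach the sizes in Lemma 7, and apply that lemma. Represent each class in $\mathsf A'$ or $\mathsf C'$ by one individual. Let $\Pi$ be the set of pairs of distinct members of $\mathsf A'$. It has at most $z^4$ elements, and it is non-empty because part 2 gives $|\mathsf A'|\ge z^{1.9}$.

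Let $p=(a_1,a_2)\in\Pi$. Put each pair $(c,x)$ given by part 1 into a box labelled by the $S_1$-classes of $(a_1,c,x)$ and $(a_2,c,x)$. There are at most $z^2$ boxes, so two distinct pairs $(c_1,x_1)$ and $(c_2,x_2)$ share a box. By (1), $c_1\ne c_2$. The individuals $(a_i,c_j,x_j)$ witness $\mathrm{Link}_{A,C,S_1}(p,r)$ for $r=(c_1,c_2)$.

Repeat the argument from $r$, using part 2 and $S_2$. At least $z^{2.9}$ items $(a,x)$ fall into at most $z^2$ boxes. So at least $z^{3.8}/2$ ordered pairs of distinct items $(a'_1,x'_1),(a'_2,x'_2)$ share a box. Each gives an arrow $p'=(a'_1,a'_2)\in\Pi$ with $\mathrm{Link}_{C,A,S_2}(r,p')$.

By (1), $p'$ and $x'_1$ determine $x'_2$, so each $p'$ arises at most $z$ times. We obtain at least $z^{2.8}/2$ arrows. They form a fraction at least $z^{-1.2}/2$ of $\Pi$. For large $z$ this exceeds $\pi^{2/3}$, since $\pi\le z^{-1.9}$. ∎

Since $\pi>0$, every member of $\Pi$ has a successor in $\Pi$.

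### 4.3 Positions

Add a four-place predicate $p\le p'$, with hard constraints saying that it is a total preorder on arrows. Add also, for all arrows $p,p',y$, the constraint
$$\mathrm{Next}(p,p')\to\big(p<p'\wedge\neg(p<y<p')\big)\vee(p'\le y\le p).\tag{6}$$
The classes of the preorder are called *positions*, and $Q$ denotes the set of positions. Constraint (6) says that Next leads from a position to the following one, or from the last to the first.

A census is *admissible* iff it satisfies these constraints and the errors of $\mathbf K_0$ are at most $\delta_0$. In $M_q$ we order arrows by their directions $0,\dots,q$. By Lemma 5, $M_q$ satisfies (6) and is admissible for large $q$.

**Lemma 9.** *In an admissible census, every position contains an arrow $p$ such that $\mathrm{Next}(p,p')$ for some $p'$. Moreover $\pi\le|Q|^{-3/2}$.*

**Proof.** The set of positions met by $\Pi$ is non-empty and closed under cyclic succession, so it is $Q$. All successors of a given arrow lie in one position. Hence every position contains at least $\pi^{2/3}|\Pi|$ members of $\Pi$. ∎

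A *position predicate* is a predicate some of whose arguments are grouped into arrows, with hard constraints saying that it depends on those arrows only through their positions. Universal quantification over positions is universal quantification over arrows, and equality of positions is expressed by $\le$. We can now obtain existential quantification as well.

**Lemma 10.** *Let $\chi$ be either a first-order sentence about $Q$ and predicates on $Q$, or a sentence $\forall\bar v\,\exists y\,\psi$ in which $y$ ranges over positions, each variable of $\bar v$ ranges over positions or individuals, and $\psi$ is a quantifier-free formula in position predicates and equality of positions. One can compute quantifier-free hard constraints, using new predicates, such that:*

1. *in admissible censuses they imply $\chi$;*
2. *every expansion of $M_q$ that satisfies $\chi$ has a further expansion that satisfies them.*

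**Proof.** A sentence of the first kind reduces to finitely many of the second, by introducing a predicate for each subformula together with its defining implications.

For the second kind, take a new position predicate $U(\bar v,y)$ and impose
$$\mathrm{Next}(y,y')\wedge y'\le y\ \to\ U(\bar v,y')\wedge\big(U(\bar v,y)\to\psi(\bar v,y)\big),$$
$$\mathrm{Next}(y,y')\wedge y<y'\wedge U(\bar v,y)\ \to\ \psi(\bar v,y)\vee U(\bar v,y').$$
By Lemma 9 these constraints apply at every step of the cycle. Fix $\bar v$. Then $U$ holds at the first position. If $\psi$ failed everywhere, $U$ would propagate to the last position, where it implies $\psi$. This proves part 1.

For part 2, let $U(\bar v,y)$ say that $\psi$ holds at $y$ or at a later position. ∎

It remains to make random arrows spread evenly over the positions. Take a position predicate $\mathrm{On}(e,y,w)$, read as "$e$ lies on line number $w$ of direction $y$". Impose, using Lemma 10 for the first sentence,
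$$\forall e\,\forall y\,\exists w\ \mathrm{On}(e,y,w),\tag{7}$$
$$\mathrm{On}(e,y,w)\wedge\mathrm{On}(e',y,w)\wedge\neg A(e,e')\ \to\ (e,e')\text{ has position }y.\tag{8}$$
Both can be satisfied in $M_q$, which has $q$ lines in each direction and $q+1$ positions with which to number them.

**Lemma 11.** *Suppose an admissible census satisfies (7) and (8), and let $n=|Q|$. For every $Y\subseteq Q$, the probability that a random pair is an arrow with position in $Y$ is within $n^{-1/2}$ of $|Y|/n$.*

**Proof.** Fix $y$, and choose for each $e$ one $w$ as in (7). Two random individuals receive the same $w$ with probability at least $1/n$. By (8) and Lemma 9, position $y$ has probability at least $1/n-\pi\ge1/n-n^{-3/2}$. Summing over $Y$ gives the lower bound. Summing over its complement gives the upper bound. ∎

### 4.4 Elimination of quantifiers

We shall use Fagin's theorem [6]: every isomorphism-closed class of finite structures in NP is the class of reducts of the finite models of a first-order sentence with additional predicates. The sentence can be computed from a machine and its polynomial time bound.

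**Theorem 2.** *From any first-order problem, possibly with equality, one can compute an equivalent simple problem whose formulas $\alpha,\beta,\gamma$ contain only binary predicates.*

**Proof.** Let the query be $\alpha_0\mid\!\sim\beta_0$, and let the knowledge base consist of $\alpha_i\mid\!\sim\beta_i$ for $1\le i\le m$. Let all free variables be among $\bar x=x_1,\dots,x_l$, with $l\ge1$. Replacing each assertion by
$$\alpha_i\vee\neg\exists\bar x\,\alpha_i\ \mid\!\sim\ \alpha_i\to\beta_i$$
changes no error. So we may assume that no $\alpha_i$ is ever empty.

Consider the following property of an $n$-element set $Q$ with subsets $Y_i,Z_i$, $0\le i\le m$:

> There are a census $N$, with $b=|N|^l$ and $16b^2\le n$, and a map $Q\to N^l$ whose fibres have between $n/(2b)$ and $2n/b$ elements, such that $Y_i$ and $Z_i$ are the preimages of the sets defined by $\alpha_i$ and $\beta_i$.

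This property is in NP. By Fagin's theorem and Lemma 10, hard constraints can impose it on the positions. Here $Y_i$ and $Z_i$ are binary predicates that hold only of arrows and depend only on their positions.

Form a problem whose knowledge base contains $\mathbf K_0$, all the hard constraints introduced so far, and the defaults $Y_i(x,y)\mid\!\sim Z_i(x,y)$ for $i\ge1$. Its query is $Y_0(x,y)\mid\!\sim Z_0(x,y)$.

In an admissible census satisfying the constraints, Lemma 11 gives each fibre a probability between $1/(4b)$ and $9/(4b)$. So the error of $Y_i\mid\!\sim Z_i$ is within a factor $9$ of the error of $\alpha_i\mid\!\sim\beta_i$ in $N$. A refutation of the new problem therefore yields a refutation of the old one.

Conversely, let $(N_j)$ refute the old problem. Choose primes $q_j\ge16|N_j|^{2l}$ tending to infinity, and map the positions of $M_{q_j}$ onto $N_j^l$ as evenly as possible. By Lemma 10, $M_{q_j}$ expands to satisfy all the constraints. By Lemma 5 and the same estimate, these expansions refute the new problem, and no default has an empty antecedent in them. Lemma 2 completes the proof. ∎

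## 5 Reasoning with one binary predicate

### 5.1 A derived rule

The hard constraint of Theorem 2 uses predicates with many arguments. We shall store each of their values on pairs of individuals, and so we need to ensure that suitable pairs exist. The following rule does this. Its premise has no quantifier, although its conclusion has one.
$$\frac{\alpha(\bar s,\bar v)\wedge\alpha(\bar s,\bar v')\wedge\chi(\bar v,\bar v')\ \ll\ \alpha\cdot\alpha}{\alpha(\bar s,\bar v)\ \mid\!\sim\ \exists\bar v'\,\big(\alpha(\bar s,\bar v')\wedge\neg\chi(\bar v,\bar v')\big)}\qquad(\textbf{Pigeonhole})$$
We need its soundness in quantitative form.

**Lemma 12.** *Let $F$ be the set of tuples $(\bar s,\bar v)$ that satisfy the antecedent of the conclusion but not its consequent. Then*
$$\Pr(F)^2\le\Pr\big(\alpha(\bar s,\bar v)\wedge\alpha(\bar s,\bar v')\wedge\chi(\bar v,\bar v')\big).$$

**Proof.** By Cauchy–Schwarz, $\Pr(F)^2$ is at most the probability that $(\bar s,\bar v)$ and $(\bar s,\bar v')$ both lie in $F$. In that event $\chi(\bar v,\bar v')$ holds, by the definition of $F$. ∎

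### 5.2 Reduction to binary predicates

**Lemma 13.** *From a simple problem whose formulas $\alpha,\beta,\gamma$ contain only binary predicates, one can compute an equivalent simple problem all of whose predicates are binary.*

**Proof.** By repeating arguments, we may assume that all non-binary predicates have the same arity $k$. Let $\alpha,\beta,\gamma$ have their variables among $x_1,\dots,x_l$, with $l\ge k$. Let the hard constraint be $\varphi\mid\!\sim\mathbf{false}$, with negations in $\varphi$ pushed down to the atoms.

*The translation.* Keep the binary predicates. Add binary predicates $\approx,H_1,\dots,H_k$, and a binary predicate $R'$ for each non-binary $R$. Require $\approx$ to be an equivalence relation, and call its classes *sheets*.

A *record* is a tuple $u=(e,s_1,\dots,s_k)$ with $H_i(e,s_i)$ for all $i$. Its sheet is that of $e$, and the old binary predicates are applied to records through their first entries.

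Let $u_1,\dots,u_k$ be records in one sheet, with $u_j=(e_j,s_{j1},\dots,s_{jk})$. A *witness* for them is a tuple $e'_1,\dots,e'_k$, lying in a single different sheet, with $H_i(e'_i,s_{ii})$ for all $i$. It is *positive* for $R$ if $R'(e_1,e'_1)$ holds, and *negative* otherwise.

Obtain $\varphi^*$ from $\varphi$ by letting variables range over records, replacing each positive literal $R(\bar u)$ by "$\bar u$ has a witness positive for $R$", and replacing each $\neg R(\bar u)$ by "$\bar u$ has a witness negative for $R$". The formula $\varphi^*$ is existential. Impose the hard constraint that no records from a single sheet satisfy it.

Let $\mathrm{Same}$ say that $u_1,\dots,u_l$ are records in one sheet. For each map $\sigma$ from $\{1,\dots,k\}$ to itself, take two copies of $\mathrm{Same}$ that share exactly the $k$ variables $s_{\sigma(i),i}$. Let $\mathrm{Coll}_\sigma$ say that both copies hold and use the same sheet. The defaults are $\mathrm{Same}\wedge\alpha\mid\!\sim\beta$ and, for every $\sigma$,
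$$\mathrm{Coll}_\sigma\cdot\mathrm{Same}^{4k}\ \ll\ (\mathrm{Same}\wedge\alpha)^{4k+2}.\tag{9}$$
The query is $\mathrm{Same}\wedge\alpha\mid\!\sim\gamma$.

*From an old refutation to a new one.* Let $N$ be a census in which $\varphi$ is empty and $\alpha$ is not. Identify its domain with a subset of $\mathbb F_q$, for a large prime $q$.

Take as individuals the pairs $(x,c)$ with $x\in N$ and $c=(c_0,\dots,c_k)\in\mathbb F_q^{k+1}$. The old binary predicates are read on $x$. The relation $\approx$ is equality of $c$, and $H_i$ is equality of both $x$ and $c_i-xc_0$. Let $R'((x,c),(x',c'))$ hold iff $d=c-c'$ has $d_0\ne0$ and $(d_1/d_0,\dots,d_k/d_0)$ is a tuple of $N$ satisfying $R$.

Suppose records over $x_1,\dots,x_k$ in sheet $c$ have a witness in sheet $c'$. Then $d\ne0$ and $d_i=x_id_0$ for all $i\ge1$, so $d_0\ne0$. The witness is therefore positive for $R$ iff $R(x_1,\dots,x_k)$ holds. Hence $\varphi^*$ implies $\varphi$, and the new hard constraint is satisfied.

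Every individual begins the same number of records. So the first default and the query have the same errors as in $N$.

Now fix the $k$ shared variables of $\mathrm{Coll}_\sigma$. The conditional probability of $\mathrm{Same}$ is $0$ unless shared variables belonging to the same record have the same $x$-coordinate. This condition has probability at least $|N|^{-k}$. When it holds, the conditional probability has a constant value, divided equally among the $q$ sheets that give the prescribed values to the $k$ forms $c_i-x_{\sigma(i)}c_0$. It follows that
$$\Pr(\mathrm{Coll}_\sigma)\le\Pr(\mathrm{Same})^2\,|N|^k/q.$$
Since $\Pr(\mathrm{Same}\wedge\alpha)=\Pr(\mathrm{Same})\Pr_N(\alpha)$, the error of (9) tends to $0$ as $q$ grows. An old refutation thus gives a new one, in which no default has an empty antecedent.

*From a new refutation to an old one.* Fix $0<\varepsilon\le1$ and $0<\lambda<\varepsilon/6$. Consider a census in which the new knowledge base has errors at most $\delta\le\lambda^2$ and the new query has error at least $\varepsilon$.

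For a sheet $c$, let $w_c$ be the probability that a $(k+1)$-tuple is a record of that sheet. If $w_c>0$, its records form a census for the old binary predicates. Let $a_c$ be the probability of $\alpha$ in this census. Let $f_c$ be the sum, over all $\sigma$, of the probability that $(u_{\sigma(1)},\dots,u_{\sigma(k)})$ has no witness, the $u_j$ being independent records of the sheet. Put
$$P_0=\sum_cw_c^l=\Pr(\mathrm{Same}),\qquad P_1=\sum_cw_c^la_c=\Pr(\mathrm{Same}\wedge\alpha),\qquad\bar a=P_1/P_0.$$
The query has positive error, so $P_1>0$.

If two copies of $\mathrm{Same}$ share the variables $s_{\sigma(i),i}$ and use different sheets, the second supplies a witness for the tuple $(u_{\sigma(1)},\dots,u_{\sigma(k)})$ of the first. Lemma 12 and (9) therefore give
$$\sum_cw_c^lf_c\le\sum_\sigma\Pr(\mathrm{Coll}_\sigma)^{1/2}\le k^k\sqrt{2\delta}\,P_1\bar a^{2k}.$$

Choose a sheet at random, giving $c$ probability $w_c^la_c/P_1$. The mean error of $\alpha\mid\!\sim\beta$ is at most $\delta$, the mean error of $\alpha\mid\!\sim\gamma$ is at least $\varepsilon$, and the mean of $f_c$ is at most $k^k\sqrt{2\delta}\,\bar a^{2k}$. Each of the following conditions fails with probability at most $\lambda$:

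- $a_c\ge\lambda\bar a$, directly from the choice of probabilities;
- $\alpha\mid\!\sim\beta$ has error at most $\lambda$, by Markov's inequality;
- $f_c\le k^k\sqrt{2\delta}\,\bar a^{2k}/\lambda$, again by Markov's inequality.

The error of $\alpha\mid\!\sim\gamma$ is at least $\varepsilon/2$ with probability at least $\varepsilon/2>3\lambda$. Fix a sheet that has all four properties.

Sample $n=\lceil24l^2/(\lambda a_c)^2\rceil$ records from it. By Lemma 1, with probability at least $3/4$, the probabilities of $\alpha$, $\alpha\wedge\neg\beta$ and $\alpha\wedge\neg\gamma$ all change by at most $\lambda a_c$. The probability that some $k$-tuple of the sample, repetitions allowed, has no witness is at most
$$n^kf_c\le(25l^2)^k\,k^k\,\lambda^{-4k-1}\sqrt{2\delta}.$$
This is below $1/2$ once $\delta$ is small enough in terms of $\lambda$. So we may fix a sample in which the three probabilities are close and every tuple has a witness.

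Interpret $R$ in the sample as "has a witness positive for $R$". Every true literal then implies its translation, so $\varphi$ is empty. The error of $\alpha\mid\!\sim\beta$ is at most $2\lambda/(1-\lambda)$. The error of $\alpha\mid\!\sim\gamma$ is at least $(\varepsilon/2-\lambda)/(1+\lambda)\ge\varepsilon/4$. Letting $\lambda$ tend to $0$ gives an old refutation.

Finally, Lemma 2 makes the new problem simple. ∎

### 5.3 Reduction to one predicate

**Theorem 3 (Elimination of quantifiers).** *From any first-order problem $(\mathbf K,\mathcal A)$, possibly with equality, one can compute quantifier-free formulas $\varphi,\alpha,\beta,\gamma$ in one binary predicate, without equality, such that the following are equivalent:*

1. *along every sequence of censuses in which the errors of **K** tend to $0$, the error of $\mathcal A$ tends to $0$;*
2. *$\{\varphi\mid\!\sim\mathbf{false},\ \alpha\mid\!\sim\beta\}$ statistically entails $\alpha\mid\!\sim\gamma$.*

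**Proof.** By Theorem 2 and Lemma 13, we may start from a simple problem in binary predicates $R_1,\dots,R_m$. Let $B$ be the new predicate. Replace each variable by a tuple $\bar x=(x_0,\dots,x_m)$, and replace $R_i(\bar x,\bar y)$ by $B(x_i,y_0)$. To each antecedent conjoin, for every variable of the problem, the formula
$$\Delta(\bar x)=B(x_0,x_0)\wedge\bigwedge_{i\ge1}\neg B(x_i,x_i)\wedge\bigwedge_{i<j}B(x_i,x_j).$$
In a census where the new query has positive error, $\Delta$ is non-empty. The tuples satisfying $\Delta$ form a census for the old vocabulary, with the same errors.

Every census $N$ for the old vocabulary arises in this way. On $N\times\{0,\dots,m\}$, let $B$ have a loop at each $(e,0)$, and an edge from $(e,i)$ to $(e,j)$ whenever $i<j$. For $i\ge1$, add an edge from $(e,i)$ to $(e',0)$ iff $R_i(e,e')$. The tuples satisfying $\Delta$ are exactly those of the form $((e,0),\dots,(e,m))$.

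The two problems are therefore equivalent, and Lemma 1 gives the statement. ∎

### 5.4 The degree of statistical entailment

**Theorem 4.** *Fix a finite relational vocabulary without equality. Statistical entailment of quantifier-free assertions from finite quantifier-free knowledge bases is decidable if all predicates are unary. Otherwise it is $\Pi^0_3$-complete under many-one reductions, even for simple problems.*

**Proof.** The first case is Corollary 1. By Lemma 1, entailment says that for every rational $\varepsilon>0$ there is a rational $\delta>0$ such that every census satisfies a decidable condition. So it lies in $\Pi^0_3$.

A predicate of higher arity simulates a binary one by repetition of an argument. By Theorem 3, it is therefore enough to show that the existence of a refutation is $\Sigma^0_3$-hard for first-order problems with equality. We use a variant of Trakhtenbrot's argument [17].

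Let $S=\{e:\exists u\,\forall v\,\exists t\ T(e,u,v,t)\}$, where $T$ is decidable and the variables range over positive integers. Consider the program that, on input $(u,v)$, searches for a suitable $t$ for each $v'\le v$, and halts when it has found them all.

Take the class of finite structures with non-empty unary relations $U,V$ such that this program halts on $(|U|,|V|)$ in at most as many steps as the structure has elements. This class is decidable in polynomial time. Let $\chi_e$ be the sentence given for it by Fagin's theorem, and put
$$\mathbf K=\{\neg\chi_e\mid\!\sim\mathbf{false},\ \ V(x)\wedge V(y)\mid\!\sim x\ne y\},\qquad\mathcal A=\big(U(x)\wedge U(y)\mid\!\sim x\ne y\big).$$
In a model of $\chi_e$, the default has error $1/|V|$ and the query has error $1/|U|$. A refutation thus exists iff, for some fixed $u$, the program halts on $(u,v)$ for arbitrarily large $v$. This happens iff $e\in S$. ∎

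A *clause* is a condition of the form: if all assertions of one finite list belong to the relation, then some assertion of a second finite list does. The instances of all the rules in [12] are clauses, including those of **Rational Monotonicity**. So are the instances of the rules of **ST**.

**Corollary 2.** *If some predicate has at least two arguments, no $\Sigma^0_3$ set of clauses characterizes the relations defined by statistical models, or their restrictions to quantifier-free formulas. In particular, no set of clauses enumerable with an oracle for the halting problem does.*

**Proof.** Given such a set, by propositional compactness, **K** would entail $\mathcal A$ iff $\mathcal A$ followed propositionally from **K** and finitely many of the clauses. Entailment would then lie in $\Sigma^0_3$, contradicting Theorem 4. ∎

The hardness remains if one gives up **Independence** by allowing finite mixtures of populations. For a simple problem, the errors of the default and of the query in a mixture are averages, with the same weights, of their errors in the components. If they are at most $\delta$ and at least $\varepsilon$ respectively, then by Markov's inequality some component has errors at most $3\delta/\varepsilon$ and at least $\varepsilon/2$. Mixtures therefore validate exactly the same simple problems.

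## 6 Summary, future work and conclusion

Under the statistical reading, and for finite relational vocabularies without equality, the method of [12] extends to monadic predicate calculus and no further. In the monadic case, **ST** has a representation theorem and entailment is decidable. With one binary predicate, two quantifier-free assertions and a query encode any first-order entailment problem over finite structures. No effective list of finitary rules is then complete.

Several questions remain. Our translation relies on a hard constraint, and we do not know the degree of entailment when all assertions must tolerate exceptions. It also uses a very large number of variables, so the fragments with two or three variables may behave better. We have not determined the degree for quantified formulas over arbitrary populations, nor treated inference about named individuals.

An effective first-order theory of defaults must therefore restrict its language, use a semantics other than that of product measures, or remain incomplete. The rule of **Pigeonhole** shows that there are sound statistical principles with which such theories may be strengthened.
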